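# A Short Convergence Proof for a Family of Preconditioned Iteratively Regularized Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smirnova and Renaut (2009) obtained the rate $O(\sqrt\delta)$ for preconditioned iteratively regularized Gauss-Newton methods with line search and a noisy operator. Their theorem assumes a Lipschitz derivative, a source condition, three bounds on the regularizer, an *a priori* stopping rule and explicit restrictions on the parameters and the initial error. We give a short proof with the same hypotheses and constants. The quantity in the stopping rule is read as a seminorm on operators, and the theorem reduces to one linear estimate and the triangle inequality.

**Keywords:** Gauss-Newton method, ill-posed problem, preconditioning, line search, convergence rate.

**AMS Subject Classification:** 47A52, 65J15, 65J20.

## 1 Introduction

Let a nonlinear operator $F: D(F)\subset\mathbf H\to\mathbf H_1$ between Hilbert spaces be known only through an approximation $F_\delta$. A zero $\hat{\mathbf q}$ of $F$ is to be recovered from the ill-posed problem of minimizing

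$$J(\mathbf q):=\|F_\delta(\mathbf q)\|^2. \tag{1.1}$$

The iteratively regularized Gauss-Newton method [BA92] linearizes $F_\delta$ at the current iterate and applies Tikhonov's regularization to the resulting equation. General regularizers $\Phi_\tau(G)$, which serve as approximate inverses of a linear operator $G$, were brought into this process in [BA95]; see also [K97], [BK04]. A preconditioner and a line search were added to the Tikhonov version in [SRK07], using a source condition from [KR93].

Smirnova and Renaut [SR09] combined these features. For a preconditioner $T$ and a reference element $\bar{\mathbf q}\in\mathbf H$, their iteration is

$$\mathbf q^{(k+1)}=\mathbf q^{(k)}+\alpha^{(k)}\Big[\bar{\mathbf q}-\mathbf q^{(k)}-T\Phi_{\tau^{(k)}}\big(F_\delta'(\mathbf q^{(k)})T\big)\big\{F_\delta(\mathbf q^{(k)})-F'_\delta(\mathbf q^{(k)})(\mathbf q^{(k)}-\bar{\mathbf q})\big\}\Big]. \tag{1.2}$$

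The expression in braces is the value at $\bar{\mathbf q}$ of the tangent operator

$$P_k(\mathbf q):=F_\delta(\mathbf q^{(k)})+F'_\delta(\mathbf q^{(k)})(\mathbf q-\mathbf q^{(k)}). \tag{1.3}$$

For an affine operator $P$ with linear part $P'\in\mathcal L(\mathbf H,\mathbf H_1)$, denote the regularized solution of $P(\mathbf q)=0$ by

$$S_\tau(P):=\bar{\mathbf q}-T\Phi_\tau(P'T)P(\bar{\mathbf q}).$$

Then (1.2) becomes

$$\mathbf q^{(k+1)}=(1-\alpha^{(k)})\,\mathbf q^{(k)}+\alpha^{(k)}S_{\tau^{(k)}}(P_k). \tag{1.4}$$

The main result of [SR09] is restated below as Theorem 1. The original proof, the only one we know in this generality, expands the error of the damped nonlinear step into six terms. Their bounds are then assembled into a quadratic recursion whose coefficients depend on the step size.

Our starting point is that $P_k$ is itself a noisy version of $F$, and an affine one. Its distance from $F$ can be measured in a seminorm suggested by the stopping rule. It therefore suffices to estimate $S_\tau(P)$ for affine $P$, where there is no iteration, line search or remainder. Noise and nonlinearity enter afterwards, through $P_k-F=(P_k-F_\delta)+(F_\delta-F)$.

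The underlying tools are classical. Induction on the ratio of the error to a power of $\tau^{(k)}$ goes back to [BA92]. Linear regularization with a perturbed operator is treated in [VV86], and regarding the Taylor remainder as data noise is familiar from [HA97], [R99]. The closest short argument is that of Jin and Tautenhahn [JT09, proof of Theorem 4(i)]. It concerns $T=I$, full steps, spectral regularizers and noise in the data only, and it also passes through a quadratic recursion. Identity (2.14) below is the affine, preconditioned form of their (3.5), and the splitting of the source element occurs in both [JT09] and [SR09]. Our contribution is the reduction to the affine case by means of a single seminorm.

Section 2 proves Theorem 1 and then adapts the argument to *a posteriori* stopping and to reused Jacobians. Section 3 considers particular regularizers and shows that the estimates in the induction step can all be attained.

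## 2 Convergence Analysis

We begin with the result for (1.2). Formulas (2.1)-(2.12) are numbered as in [SR09].

**Theorem 1** ([SR09]). *Suppose the following.*

1. *$\mathbf H$ and $\mathbf H_1$ are Hilbert spaces, and $\hat{\mathbf q}$ is a zero, not necessarily the only one, of $F:D(F)\subset\mathbf H\to\mathbf H_1$.*

2. *The ball $\mathcal U:=\{\mathbf q:\|\mathbf q-\hat{\mathbf q}\|\le l\sqrt{\tau^{(0)}}\}$, with $l$ from (2.10), lies in $D(F)$. Both $F$ and $F_\delta$ are Fréchet differentiable there, and for some $M>0$*
$$\|F'_\delta(\mathbf q_1)-F'_\delta(\mathbf q_2)\|\le M\|\mathbf q_1-\mathbf q_2\|,\qquad \mathbf q_1,\mathbf q_2\in\mathcal U. \tag{2.1}$$

3. *$T\in\mathcal L(\mathbf H,\mathbf H)$ is self-adjoint with norm $t$, and there is $\mathbf v\in\mathbf H_1$ of norm $\varepsilon$ with*
$$\hat{\mathbf q}-\bar{\mathbf q}=T^2F'(\hat{\mathbf q})^*\mathbf v. \tag{2.2}$$

4. *The noise obeys*
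$$\|F_\delta(\hat{\mathbf q})\|\le\delta_1,\qquad \|(F'(\hat{\mathbf q})-F'_\delta(\hat{\mathbf q}))^*\mathbf v\|\le\delta_2. \tag{2.3}$$

5. *The parameters obey*
$$0<\tau^{(k)}\downarrow0,\qquad d:=\sup_{k\ge0}\sqrt{\tau^{(k)}/\tau^{(k+1)}}<\infty,\qquad 0<\alpha\le\alpha^{(k)}\le1. \tag{2.4}$$

6. *There is a constant $C$ such that, whenever $G\in\mathcal L(\mathbf H,\mathbf H_1)$ and $\tau>0$, the operator $\Phi_\tau(G)\in\mathcal L(\mathbf H_1,\mathbf H)$ satisfies*
$$\|\Phi_\tau(G)G-I\|\le C, \tag{2.5}$$
$$\|(\Phi_\tau(G)G-I)G^*\|\le C\sqrt\tau, \tag{2.6}$$
$$\|\Phi_\tau(G)\|\le C/\sqrt\tau. \tag{2.7}$$

7. *For a given $\rho>0$, the stopping index $\mathcal K$ is determined by*
$$\frac{\delta_1}{\tau^{(k)}}+\frac{t\delta_2}{\sqrt{\tau^{(k)}}}\le\rho<\frac{\delta_1}{\tau^{(\mathcal K)}}+\frac{t\delta_2}{\sqrt{\tau^{(\mathcal K)}}},\qquad 0\le k<\mathcal K. \tag{2.8}$$

8. *With $\theta:=1-\frac{d-1}{d\alpha}$,*
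$$tC\sqrt{2M(\rho+\varepsilon)}\le\theta-t^2CM\varepsilon, \tag{2.9}$$
$$\frac{\|\mathbf q^{(0)}-\hat{\mathbf q}\|}{\sqrt{\tau^{(0)}}}\le l:=\frac{2tC(\rho+\varepsilon)}{\theta-t^2CM\varepsilon}. \tag{2.10}$$

*Then the iterates (1.2) are well defined up to the index $\mathcal K$, and*

$$\|\mathbf q^{(k)}-\hat{\mathbf q}\|\le l\sqrt{\tau^{(k)}},\qquad k=0,1,\dots,\mathcal K, \tag{2.11}$$

$$\|\mathbf q^{(\mathcal K)}-\hat{\mathbf q}\|=O(\sqrt\delta)\quad\text{as }\ \delta:=\max(\delta_1,\delta_2)\to0. \tag{2.12}$$

*Proof.* On operators $E$ that take values in $\mathbf H_1$ and are differentiable at $\hat{\mathbf q}$, define the seminorm

$$|E|_\tau:=\frac{\|E(\hat{\mathbf q})\|}{\tau}+\frac{t\,\|E'(\hat{\mathbf q})^*\mathbf v\|}{\sqrt\tau}. \tag{2.13}$$

**1. Affine operators.** Let $P$ be affine, $G:=P'T$ and $\mathbf x:=TF'(\hat{\mathbf q})^*\mathbf v$. By (2.2), $\bar{\mathbf q}=\hat{\mathbf q}-T\mathbf x$. Hence $P(\bar{\mathbf q})=P(\hat{\mathbf q})-G\mathbf x$ and

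$$S_\tau(P)-\hat{\mathbf q}=T\big[(\Phi_\tau(G)G-I)\mathbf x-\Phi_\tau(G)P(\hat{\mathbf q})\big]. \tag{2.14}$$

With $E:=P-F$ we have $\mathbf x=G^*\mathbf v-TE'(\hat{\mathbf q})^*\mathbf v$ and $P(\hat{\mathbf q})=E(\hat{\mathbf q})$. So (2.5)-(2.7) give

$$\|S_\tau(P)-\hat{\mathbf q}\|\le tC\sqrt\tau\,\big(\varepsilon+|P-F|_\tau\big). \tag{2.15}$$

**2. The full step.** For $k=0$, (2.11) is (2.10). Suppose it holds for some $k<\mathcal K$, so that $\mathbf q^{(k)}\in\mathcal U$, and write $\tau=\tau^{(k)}$. Then

$$|F_\delta-F|_\tau\le\rho,\qquad |P_k-F_\delta|_\tau\le\tfrac12Ml^2+tM\varepsilon l. \tag{2.16}$$

The first bound is (2.3) with (2.8). The second is (2.1) with Taylor's estimate $\|P_k(\hat{\mathbf q})-F_\delta(\hat{\mathbf q})\|\le\frac M2\|\mathbf q^{(k)}-\hat{\mathbf q}\|^2$. Inserting (2.9) in the denominator of $l$ shows that $\frac12Ml^2\le\rho+\varepsilon$. By (2.15), the triangle inequality and the definition of $l$,

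$$\|S_\tau(P_k)-\hat{\mathbf q}\|\le tC\sqrt\tau\,\big(2(\rho+\varepsilon)+tM\varepsilon l\big)=\theta l\sqrt\tau. \tag{2.17}$$

**3. The line search.** Since $\alpha^{(k)}(1-\theta)\ge\alpha(1-\theta)=1-1/d$, the convex combination (1.4) satisfies

$$\|\mathbf q^{(k+1)}-\hat{\mathbf q}\|\le\big(1-\alpha^{(k)}(1-\theta)\big)\,l\sqrt\tau\le l\sqrt\tau/d\le l\sqrt{\tau^{(k+1)}}.$$

This proves (2.11). Finally, one of the two terms on the right of (2.8) exceeds $\rho/2$. Thus $\sqrt{\tau^{(\mathcal K)}}\le\max\{\sqrt{2\delta_1/\rho},\,2t\delta_2/\rho\}$, and (2.11) gives (2.12). $\square$

**Remark 1.** The only outside fact used is Taylor's estimate. It follows from the identity

$$P_k(\hat{\mathbf q})-F_\delta(\hat{\mathbf q})=\int_0^1\big[F'_\delta(\hat{\mathbf q}+s\mathbf h)-P_k'\big]\mathbf h\,ds,\qquad \mathbf h:=\mathbf q^{(k)}-\hat{\mathbf q}, \tag{2.18}$$

whose integrand has norm at most $M(1-s)\|\mathbf h\|^2$ by (2.1).

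Nothing that follows is needed for Theorem 1. The two bounds in (2.16) separate the stopping rule from the linearization, so either can be changed without revisiting Steps 1 and 3. Changing the first gives the error bound of [SR09, Corollary 1].

**Corollary 1.** *Let $\delta\le1$, $\mu>1$, $N>0$ and $\kappa:=(1+t\sqrt{\tau^{(0)}})N^2/(\mu-1)^2$. Suppose that $\theta>t^2CM\varepsilon$ and*

$$2tC\sqrt{(\kappa+M/2)\varepsilon}\le\theta-t^2CM\varepsilon,\qquad \frac{\|\mathbf q^{(0)}-\hat{\mathbf q}\|}{\sqrt{\tau^{(0)}}}\le\tilde l:=\frac{2tC\varepsilon}{\theta-t^2CM\varepsilon}. \tag{2.19}$$

*Let assumptions 1-6 hold with $\tilde l$ in place of $l$, and let $\|F'_\delta\|\le N$ on $\mathcal U$. If $\|F_\delta(\mathbf q^{(k)})\|>\mu\sqrt\delta$ for $0\le k<\mathcal K$, then (2.11) holds with $\tilde l$ in place of $l$.*

*Proof.* In the induction step, $\mu\sqrt\delta<\|F_\delta(\mathbf q^{(k)})\|\le N\tilde l\sqrt\tau+\sqrt\delta$. Hence

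$$|F_\delta-F|_\tau\le(1+t\sqrt\tau)\,\delta/\tau\le\kappa\tilde l^2.$$

By (2.19), $(\kappa+M/2)\tilde l^2\le\varepsilon$. Now (2.15) and the second bound in (2.16) give

$$\|S_\tau(P_k)-\hat{\mathbf q}\|\le tC\sqrt\tau\,(2\varepsilon+tM\varepsilon\tilde l)=\theta\tilde l\sqrt\tau,$$

and Step 3 applies. $\square$

**Remark 2.** Corollary 1 of [SR09] also asserts that the resulting stopping indices are admissible. We do not treat that assertion here.

Changing the second bound in (2.16) allows one Jacobian to serve for up to $\mathcal M$ steps. Replace (1.3) by

$$P_k(\mathbf q):=F_\delta(\mathbf q^{(k)})+F'_\delta(\mathbf q^{(j_k)})(\mathbf q-\mathbf q^{(k)}),\qquad \max(0,k-\mathcal M+1)\le j_k\le k. \tag{2.20}$$

This covers the inner iterations of [SR09] once all steps are numbered consecutively.

**Theorem 2.** *Put $D:=d^{\mathcal M-1}$ and suppose that*

$$tC\sqrt{(2+4D)M(\rho+\varepsilon)}\le\theta-t^2CM\varepsilon D,\qquad \frac{\|\mathbf q^{(0)}-\hat{\mathbf q}\|}{\sqrt{\tau^{(0)}}}\le\hat l:=\frac{2tC(\rho+\varepsilon)}{\theta-t^2CM\varepsilon D}. \tag{2.21}$$

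*Let assumptions 1-7 hold with $\hat l$ in place of $l$. Then the iterates (1.4), (2.20) satisfy (2.11) with $\hat l$ in place of $l$, and they satisfy (2.12).*

*Proof.* Suppose the bound holds for all indices up to $k<\mathcal K$, and write $\tau=\tau^{(k)}$. Then $\|\mathbf q^{(j_k)}-\hat{\mathbf q}\|\le D\hat l\sqrt\tau$, so

$$\|F'_\delta(\hat{\mathbf q}+s\mathbf h)-P_k'\|\le M(s+D)\hat l\sqrt\tau,\qquad 0\le s\le1.$$

Identity (2.18) remains valid for (2.20). Together with (2.21) it yields

$$|P_k-F_\delta|_\tau\le(\tfrac12+D)M\hat l^2+tM\varepsilon D\hat l\le\rho+\varepsilon+tM\varepsilon D\hat l.$$

Since $|F_\delta-F|_\tau\le\rho$, estimate (2.15) gives $\|S_\tau(P_k)-\hat{\mathbf q}\|\le\theta\hat l\sqrt\tau$, and Step 3 applies. $\square$

Theorem 2 of [SR09] has the same $\hat l$ but requires $10D$ where (2.21) has $2+4D$. Condition (2.21) is therefore weaker, and for $\mathcal M=1$ it reduces exactly to (2.9)-(2.10).

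## 3 Discussion of the Numerical Schemes

We look at two regularizers. The first is a principal example in [SR09]. The second is built to test the estimates of Section 2.

**Example 1.** The $n$-times iterated Tikhonov regularizer is

$$\Phi_\tau(G)=\sum_{i=0}^{n-1}\tau^i(G^*G+\tau I)^{-(i+1)}G^*. \tag{3.1}$$

Put $r(\lambda):=(\tau/(\lambda+\tau))^n$. By the spectral theorem, the norms in (2.5), (2.6) and (2.7) are at most the suprema over $\lambda>0$ of $r$, $\sqrt\lambda\,r$ and $(1-r)/\sqrt\lambda$, respectively. We have

$$r\le1,\qquad \sqrt\lambda\,r\le\frac{\tau\sqrt\lambda}{\lambda+\tau}\le\frac{\sqrt\tau}2,\qquad 1-r\le\min\Big\{1,\frac{n\lambda}\tau\Big\}\le\sqrt{\frac{n\lambda}\tau},$$

where the bound on $1-r$ uses Bernoulli's inequality. Thus assumption 6 holds with $C=\sqrt n$.

**Example 2.** One might try to shorten the proof further by cruder estimates. The following example, with $t=C=\alpha=1$, shows that the constants of Theorem 1 leave no slack for this.

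Let $\mathbf H=\mathbf H_1=\mathbb C$, viewed as the Euclidean plane if real spaces are preferred, and let $T=I$. Put $\omega:=e^{i\pi/3}$, so that $\omega-1=\omega^2$. Use (3.1) with $n=1$, except that $\Phi_1(I):=\omega I$. Since $|\omega|=|\omega-1|=1$, assumption 6 holds with $C=1$.

Choose $M,\rho,\varepsilon>0$ and $d>1$ with $M\varepsilon<1/d$. Let $\alpha^{(k)}=1$ and $\tau^{(k)}=d^{-2k}$, so that $\theta=1/d$, and define $l$ by (2.10). Set

$$F(q)=(1+Ml)q-\tfrac12Mq^2,\qquad F_\delta=F+\rho,$$

$$\hat q=0,\qquad q^{(0)}=l,\qquad v=-\varepsilon/\omega,\qquad \bar q=-(1+Ml)v.$$

Every hypothesis of Theorem 1, except possibly (2.9), holds with $\delta_1=\rho$, $\delta_2=0$ and $\mathcal K=1$. Here $P_0'=I$ and $P_0(0)=\rho+\frac12Ml^2$, so (2.14) gives

$$q^{(1)}=-\omega\big(\varepsilon+M\varepsilon l+\rho+\tfrac12Ml^2\big).$$

Since $l\sqrt{\tau^{(1)}}=\theta l=2(\rho+\varepsilon)+M\varepsilon l$, we obtain

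$$|q^{(1)}-\hat q|-l\sqrt{\tau^{(1)}}=\tfrac12Ml^2-(\rho+\varepsilon).$$

The right side is nonpositive exactly when (2.9) holds. In this example, therefore, (2.9) is necessary as well as sufficient for (2.11). When (2.9) is an equality, so is every estimate in the step from $k=0$ to $k=1$.

## 4 Conclusions

Under its original hypotheses and with its original constants, the convergence theorem of [SR09] follows from the linear estimate (2.15) and the triangle inequality for the seminorm (2.13). The stopping rule controls the distance from $F$ to $F_\delta$, and the Lipschitz condition controls the distance from $F_\delta$ to its tangent. Altering one of these two bounds at a time gives the *a posteriori* error bound under (2.19) and the result for reused Jacobians under the weaker restriction (2.21).
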